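# How Many Counterfactual Tests Does Hall's Definition of Actual Causation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers and Vennekens express several definitions of actual causation as a single counterfactual test in a modified CP-logic theory. For Hall's 2007 definition, they prove this correct on what they call simple stories. We determine how far that result can be extended on neuron diagrams. We allow many tests, chosen adaptively by any *blind* procedure: one that sees everything except the other inhibitors of neurons that the candidate cause already inhibits. Their own rendering of Hall's definition is blind. With $n$ exogenous laws that are not necessary, the worst-case number of yes/no tests for deterministic blind procedures is $\Theta(2^n/\sqrt n)$. If tests return exact probabilities, then $O(N^2(3/2)^n)$ tests suffice on diagrams with $N$ neurons. The base $3/2$ is optimal for blind procedures, already on diagrams of linear size with all probabilities $1/2$. These lower bounds need no complexity assumption, and they hold even if tests may include arbitrary interventions. For procedures that see everything, free tests do not improve the exponent of exhaustive search, assuming the Strong Exponential Time Hypothesis.

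## 1 Introduction

Can we always find out whether one event caused another by asking one well-chosen counterfactual question? Preemption has been known since Lewis (1973) to defeat the most obvious such question. Beckers and Vennekens (2014, 2016) propose to keep the question and adjust the theory in which it is asked. Some causal laws are *intrinsic*, and keep their actual outcome. Others are *irrelevant*, and are deleted. Different rules for choosing these laws give different definitions of actual causation.

The definition that fits least easily is that of Hall (2007), which quantifies over all *reductions* of the actual story. Theorem 2 of Beckers and Vennekens (2014) replaces this quantifier by a single test, provided that the story is *simple*. The authors remark that a further criterion, which they do not state, would cover the other stories. The single test also serves as their working definition in later work (Beckers and Vennekens 2015).

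As far as we know, no lower bound is known on what it takes to go beyond simple stories in this framework. Hall's definition has mostly been assessed through examples (Hitchcock 2009). For the definitions of Halpern and Pearl (2005) there are completeness results (Eiter and Lukasiewicz 2002; Aleksandrowicz et al. 2017), and Woydt et al. (2026) give upper bounds on the queries used to enumerate causes. Ordinary NP-hardness would not answer our question, because a single test can already be NP-hard to evaluate.

Our main contribution is to determine the number of tests required on neuron diagrams. We count tests for *blind* procedures, which cannot read the other inhibitors of a neuron that the candidate cause keeps from firing anyway. For a given set of reductions, the worst-case number of yes/no tests is exactly the number of subcubes needed to cover that set. This number is one precisely for simple stories, and it can be of order $2^n/\sqrt n$. The graded verdicts that CP-logic provides do help: on diagrams of polynomial size, they lower the base of the exponential from $2$ to exactly $3/2$. We also give a conditional lower bound for procedures that are not blind.

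Two ideas from elsewhere are close to ours. Probing a hidden circuit by interventions was studied by Angluin et al. (2009). The number $(3/2)^n$ appears in the lower bound of Basu et al. (2008) for computing parity by a threshold of conjunctions, which suggested our use of parity. The additional difficulty here is that a test may delete any part of the construction, so the cancellations that we need must survive every such deletion.

Section 2 recalls the relevant part of CP-logic. Section 3 defines tests and states the results, and Section 4 compares them and gives a small example. The proofs are in the Appendices.

## 2 CP-logic

We need only the fragment of CP-logic (Vennekens et al. 2009) that describes neuron diagrams.

A *neuron diagram* is a finite acyclic directed graph in which each link is either stimulatory or inhibitory. A neuron without incoming links is *exogenous*. Every other neuron has at least one stimulator, and fires iff some stimulator fires and no inhibitor does. We write
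$$V\Leftarrow(U_1,\dots,U_k\mid I_1,\dots,I_l)$$
to say that $V$ has stimulators $U_1,\dots,U_k$ and inhibitors $I_1,\dots,I_l$. The bar is omitted if there are no inhibitors.

The corresponding CP-theory $T$ has a law $(X:p_X)\leftarrow$ for each exogenous neuron $X$, where $0<p_X<1$. For every other neuron $V$, it has one law for each non-empty set $\mathcal U$ of stimulators:
$$V\leftarrow\bigwedge_{U\in\mathcal U}U\;\land\;\lnot I_1\land\dots\land\lnot I_l .$$
Thus the exogenous neurons fire independently, and they determine all the others. We write $|T|$ for the total length of the laws.

A *story* $b$ is a branch of a probability tree of $T$. It records which laws were applied, in which order, and with which outcomes. For a set of laws $\mathcal L$, we obtain $\mathcal L^b$ by giving each law that was applied in $b$ its outcome in $b$ with certainty. The intervention $do(\lnot V)$ removes $V$ from all heads, and $do(V)$ adds the law $V\leftarrow$.

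A *context* is a tuple $(T,b,C,E)$, where $C$ and $E$ are distinct neurons that fire in $b$. All contexts in this paper come from neuron diagrams.

## 3 Testing for Actual Causation Using CP-logic

### 3.1 Hall 2007

A story is a *$(C,E)$-reduction* of $b$ if $C$ and $E$ fire in it, and everything that fires in it also fires in $b$. We say that $C$ is a *Hall cause* of $E$ if there is a $(C,E)$-reduction whose exogenous values, together with $do(\lnot C)$, leave $E$ off.

A law is *necessary* if every $(C,E)$-reduction applies it, always with the same outcome. Call an exogenous neuron *optional* if its law is not necessary, and let $X_1,\dots,X_n$ be the optional neurons. They all fire in $b$. A vector $x\in\{0,1\}^n$ assigns values to them, and we let the other exogenous neurons keep their actual values. Define
$$R=\{x: x\text{ yields a }(C,E)\text{-reduction}\},\qquad W=\{x: E\text{ is off under }x\text{ and }do(\lnot C)\}.$$
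We call $R$ the *reduction set*. Then $C$ is a Hall cause of $E$ iff $R\cap W\neq\emptyset$.

Beckers and Vennekens fix the necessary laws at their actual outcomes, and ask whether $\lnot E$ has positive probability under $do(\lnot C)$. This *necessity test* checks whether $W\ne\emptyset$. In our setting, they call $b$ *simple* if the following holds: whenever a $(C,E)$-reduction applies the law of an optional neuron, another $(C,E)$-reduction agrees with it up to that point and takes the other outcome. This is equivalent to $R=\{0,1\}^n$ (Lemma 1), in which case the necessity test clearly gives Hall's verdict.

### 3.2 Tests in General

**Definition 1 (Test).** A *test* consists of two sets of laws $Int$ and $Irr$, and possibly interventions on distinct neurons other than $C$. Let $T'$ be the result of applying these interventions to
$$[T\setminus(Irr\cup Int)]\cup Int^b .$$
A *graded test* returns $P_{T'}(\lnot E\mid do(\lnot C))$. A *yes/no test* returns only whether this probability is positive.

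Without interventions, this is the test of Beckers and Vennekens. Our upper bounds use no interventions. Our lower bounds allow them, and so also cover contingencies of the kind used by Halpern and Pearl.

Some restriction on the choice of tests is unavoidable. Otherwise one could compute Hall's verdict in advance, and then choose the necessity test if it is positive and plain counterfactual dependence if it is negative. The result would always be correct, but the test would contribute nothing. We exclude this by withholding some information that can matter only when $C$ does not occur.

**Definition 2 (Blind procedure).** A neuron is *dormant* if $C$ is one of its inhibitors. Two contexts are *variants* if they differ only in which neurons besides $C$ inhibit the dormant neurons. A *blind procedure* is given a context with these links concealed. It performs tests, each chosen in the light of the earlier outcomes, and then gives a verdict. Its computation time is unlimited.

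We identify a law by its head and its positive body atoms, so the same test can be performed on all variants.

Dormant neurons are off whenever $C$ fires, and by acyclicity they have no influence on $C$. Variants therefore have the same optional neurons and the same reduction set, and a blind procedure knows both. In particular, the necessity test is a blind procedure with a single test. So are the definitions Dependence, Production and Hall07 of Beckers and Vennekens, which choose their laws using only $b$ and the reductions. So is their definition BV12 when $C$ precedes $E$, since the laws of dormant neurons are then impossible by the time $E$ occurs.

### 3.3 Yes/No Tests

A *subcube* of $\{0,1\}^n$ is obtained by fixing some coordinates and leaving the others free. Let $\kappa(R)$ be the least number of subcubes whose union is $R$.

**Theorem 1.**

1. *A deterministic blind procedure can decide Hall causation with $\kappa(R)$ yes/no tests. Moreover, $\kappa(R)=1$ iff the story is simple.*
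2. *For every reduction set $R$ with $n\geq1$, there is a family of variants with reduction set $R$ on which every correct deterministic blind procedure needs $\kappa(R)$ yes/no tests in the worst case.*
3. *The maximum of $\kappa(R)$ over contexts with $n$ optional neurons is $\Theta(2^n/\sqrt n)$.*

Simplicity is thus the weakest condition on the reduction set under which one blind yes/no test is guaranteed to suffice.

### 3.4 Graded Tests

Theorem 1 leaves two ways out. Its hard diagrams may be exponentially large. It also ignores the numerical outcomes, which a procedure could add and subtract to cancel the contribution of stories that are not reductions. The next theorem closes both.

**Theorem 2.** *Let $0<\varepsilon<1/2$. There is a constant $c$ such that for all sufficiently large $n$, there are two families of variants with $n$ optional neurons, $|T|\le cn$ and all probabilities $1/2$, with the following property. Every blind procedure for Hall causation, even a randomized one with error probability at most $1/3$, needs in the worst case*

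1. *at least $(2-\varepsilon)^n$ yes/no tests on the first family;*
2. *at least $(3/2-\varepsilon)^n$ graded tests on the second family.*

*The members of each family differ only in the body of a single law.*

The gap between the two bases is real.

**Theorem 3.** *For any probabilities, a deterministic blind procedure can decide Hall causation in diagrams with $N$ neurons, $n$ of them optional, using $\lceil 2N^2(3/2)^n\rceil$ graded tests that are all chosen in advance.*

The ratio comes from the framework itself. An exogenous law can be treated in three ways: as intrinsic, as irrelevant, or as neither. If two theories respond differently to one of these treatments, they respond differently to at least two. Theorem 2 shows that neuron diagrams can keep it at two out of three, for all these laws at once.

### 3.5 Procedures That See Everything

Instead of concealing links, we can exclude the circular solution by limiting time. The Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi 2001) says that there is no $\eta>0$ such that for every $r$, satisfiability of $r$-CNF formulas with $v$ variables can be decided in time $2^{(1-\eta)v}$ times a polynomial.

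**Theorem 4.** *Consider a deterministic algorithm for Hall causation that reads the entire context and obtains the outcome of any graded test for free. If it runs in polynomial time, then $\mathrm P=\mathrm{NP}$. If it runs in time $2^{(1-\varepsilon)s}|T|^{O(1)}$ for some $\varepsilon>0$, where $s$ is the number of exogenous neurons, then SETH is false.*

Exhaustive search takes time $2^s|T|^{O(1)}$ without any tests. The theorem also implies that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rules for $Int$ and $Irr$ reproduce Hall's definition on all neuron diagrams.

## 4 Comparison

Table 1 collects the worst-case bounds.

*Table 1. Number of tests for deterministic blind procedures*

| Contexts | Tests | Needed | Sufficient |
|---|---|---|---|
| Simple stories | yes/no | $1$ | $1$ (Beckers and Vennekens) |
| Reduction set $R$ | yes/no | $\kappa(R)$ | $\kappa(R)$ |
| Any size | yes/no | $\Omega(2^n/\sqrt n)$ | $O(2^n/\sqrt n)$ |
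| Size $O_\varepsilon(n)$ | yes/no | $(2-\varepsilon)^n$ | $O(2^n/\sqrt n)$ |
| Size $O_\varepsilon(n)$ | graded | $(3/2-\varepsilon)^n$ | $O_\varepsilon(n^2(3/2)^n)$ |

The obstacle is already visible with two optional neurons.

> A captain gives an order, and the gunner sinks a ship. Two reserves have reported for duty. Had neither done so, the captain would have complained. Had the gunner not fired, any reserve on duty would have sunk the ship.

Let $Order$, $X_1$ and $X_2$ be exogenous, each with probability $1/2$. Let $T_0$ be the theory of the following diagram:
$$\begin{aligned}
C&\Leftarrow(Order), & Complaint&\Leftarrow(Order\mid X_1,X_2),\\
Backup_i&\Leftarrow(X_i\mid C), & Alone_i&\Leftarrow(Order\mid X_{3-i},C),\\
E&\Leftarrow(C,Backup_1,Backup_2).
\end{aligned}$$
In the variant $T_i$, for $i=1,2$, reserve $i$ loses his nerve when he is on his own, so $Alone_i$ also inhibits $Backup_i$. All three contexts have $R=\{01,10,11\}$.

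| | $W$ | Dependence | Necessity test | Hall cause |
|---|---|---|---|---|
| $T_0$ | $\{00\}$ | $0$ | $1/4$ | no |
| $T_1$ | $\{00,10\}$ | $0$ | $1/2$ | yes |
| $T_2$ | $\{00,01\}$ | $0$ | $1/2$ | yes |

No common choice of $Int$ and $Irr$ gives all three verdicts. To distinguish $T_1$ from $T_0$, it must leave the input $10$ possible. To distinguish $T_2$ from $T_0$, it must leave $01$ possible. But then $00$ is possible too, and the gunner is declared a cause in $T_0$.

## 5 Conclusion

Hall's definition can make the omission of one event conditional on the presence of another, whereas intrinsicness and irrelevance treat the exogenous laws one by one. For blind procedures on neuron diagrams, we have determined what this difference costs. One yes/no test is guaranteed to suffice only for the reduction sets of simple stories. On diagrams of polynomial size, the worst-case number of tests grows with base $2$ for yes/no outcomes and base $3/2$ for graded ones.

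These results concern the operations of Definition 1, and not transformations that write new bodies for laws. The graded lower bound uses probabilities equal to $1/2$, and we make no such claim for every choice of probabilities. The optimal number of graded tests for exponentially large diagrams remains open.

## 6 Appendices

We order Boolean vectors coordinatewise. We write $x\lor y$ for the coordinatewise maximum, and $|x|$ for the *weight* of $x$, which is its number of ones.

**Lemma 1.** *A reduction set $R$ contains the all-ones vector, has no constant coordinate, and is closed under $\lor$. The story is simple iff $R=\{0,1\}^n$.*

*Proof.* The first two properties hold by definition. Let $x,y\in R$. We show by induction along the diagram that the value of each neuron at $x\lor y$ is the maximum of its values at $x$ and at $y$. This gives $x\lor y\in R$. The claim is clear for exogenous neurons, so let $V$ be another neuron.

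If $V$ fires in $b$, then its inhibitors are off in $b$. They are therefore off at $x$ and $y$, and by induction at $x\lor y$. At all three inputs $V$ is the disjunction of its stimulators, and the claim follows.

If $V$ is off in $b$, then it is off at $x$ and $y$. Suppose that a stimulator fires at $x\lor y$. Then it fires at one of the two inputs, say $x$. Some inhibitor must then fire at $x$, and hence at $x\lor y$. So $V$ is off at $x\lor y$.

If $R=\{0,1\}^n$, the story is clearly simple. Conversely, assume that it is simple, and fix $x$. Descend a probability tree, choosing $x_i$ at the law of $X_i$ and the actual outcome at the other exogenous laws. By induction, every node visited lies on a $(C,E)$-reduction: deterministic and necessary laws leave a reduction no other choice, and at the remaining laws simplicity provides both outcomes. Hence $x\in R$. ∎

### The common frame

All our constructions have exogenous neurons $S,X_1,\dots,X_n$, which have probability $1/2$ and fire in $b$. They also contain
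$$C\Leftarrow(S),\qquad L_i^1\Leftarrow(X_i\mid C),\qquad L_i^0\Leftarrow(S\mid X_i,C).$$
When $S$ is on and we apply $do(\lnot C)$, the neuron $L_i^c$ fires iff $x_i=c$.

The neuron $E$ has $C$ among its stimulators and has no inhibitors. Some neurons are *alarms*: their parents are exogenous, they have no children, and they are off in $b$. Every remaining neuron is off whenever $C$ fires. So $b$ consists of the firing of the exogenous neurons, followed by $C$ and then $E$. The $(C,E)$-reductions are exactly the stories in which $S$ fires and no alarm does.

Now fix a test, including the intervention $do(\lnot C)$. Call a neuron *fixed* if it is subject to an intervention. Call an assignment to the exogenous neurons *possible* if it has positive probability in the test. A non-exogenous neuron that is not fixed keeps a subset of its laws. Hence:

- **(F1)** The exogenous neurons are independent. Each is constant or fires with probability $1/2$.
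- **(F2)** Every other neuron is a non-decreasing function of its stimulators and a non-increasing function of its inhibitors. Unless it is fixed, it is off whenever an inhibitor fires or no stimulator does.

Let $\ell_i=(\ell_i^0,\ell_i^1)$ be the values of $(L_i^0,L_i^1)$ in the test. Given $S=1$, this pair depends only on $X_i$, so the pairs $\ell_1,\dots,\ell_n$ are independent. We write $u_0=(1,0)$ and $u_1=(0,1)$, and $u_z=(u_{z_1},\dots,u_{z_n})$ for $z\in\{0,1\}^n$. Deletions and interventions can also produce the pairs $(0,0)$ and $(1,1)$.

A test *separates* two variants if its outcomes on them differ.

### Proof of Theorem 1

**Part 1.** For a word $w\in\{0,1,*\}^n$, define a test $\tau_w$ as follows. The law of $X_i$ is intrinsic if $w_i=1$, irrelevant if $w_i=0$, and neither if $w_i=*$. All other exogenous laws are intrinsic, and nothing else is changed. The possible inputs form the subcube described by $w$, so the answer is yes iff that subcube meets $W$. It suffices to perform these tests for a smallest cover of $R$.

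Since $R$ has no constant coordinate, it is a subcube iff it equals $\{0,1\}^n$. Lemma 1 now gives the second assertion.

**Part 2.** Let $R$ be any set with the three properties in Lemma 1. We first realize it as a reduction set, using the familiar correspondence between closure properties and Horn clauses (Horn 1951).

For each $z\notin R$, add an alarm $G_z$ that is inhibited by all $X_j$ with $z_j=0$. If no member of $R$ lies below $z$, its stimulator is $S$. Otherwise there is a largest member $z'$ of $R$ below $z$, and the stimulator is some $X_i$ with $z_i=1$ and $z'_i=0$. In both cases $G_z$ fires at $z$ and at no member of $R$. So the reduction set is $R$.

Next add
$$\begin{aligned}
Z_a&\Leftarrow(S\mid C,L_1^{1-a_1},\dots,L_n^{1-a_n}) &&(a\in R),\\
A_0&\Leftarrow(\text{all }Z_a),\\
A_i&\Leftarrow(L_i^0,L_i^1\mid A_{i-1}) &&(1\le i\le n).
\end{aligned}$$
If $n$ is even, put $E\Leftarrow(C,A_n)$. If $n$ is odd, put $A_{n+1}\Leftarrow(S\mid C,A_n)$ and $E\Leftarrow(C,A_{n+1})$. Call this theory $T_\bot$. For $a\in R$, let $T_a$ be the variant in which $Z_a$ is inhibited by $C$ and by all $2n$ neurons $L_i^c$.

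With $S$ on and $do(\lnot C)$, the chain from $A_0$ to $E$ performs an even number of negations. In $T_\bot$, the set $W$ is therefore the complement of $R$, and $C$ is not a Hall cause. In $T_a$ we have $a\in W$, so $C$ is a Hall cause.

Fix a yes/no test. By (F2), once $\ell_i$ is given, $A_i$ is either constant or the negation of $A_{i-1}$. It is constant if $\ell_i=(0,0)$. Let $Q_i$ be the set of $c\in\{0,1\}$ such that $\ell_i=u_c$ occurs at a possible input with $S=1$, and $A_i$ is the negation of $A_{i-1}$ when $\ell_i=u_c$. Put $Q=Q_1\times\dots\times Q_n$. This set depends only on the test.

*Claim. If the test separates $T_a$ from $T_\bot$, then $a\in Q\subseteq R$.*

Consider any possible input at which $E$ differs between the two theories. The value of $Z_a$ must differ as well. So $Z_a$ is not fixed, fires in $T_\bot$, and is off in $T_a$. Hence $S=1$ and every $L_i^{1-a_i}$ is off.

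The difference can reach $E$ only along the chain. Thus $A_0=1$ in $T_\bot$, $A_0=0$ in $T_a$, and no step from $A_0$ to $E$ is constant. It follows that $\ell=u_a$ and $a\in Q$. It also follows that $E=A_0$ whenever $S=1$ and $\ell=u_z$ with $z\in Q$.

In particular, wherever $E$ differs, it is on in $T_\bot$ and off in $T_a$. Since the yes/no outcomes differ, $E$ must fire in $T_\bot$ at every possible input.

Now suppose that $z\in Q\setminus R$. By independence, some possible input has $S=1$ and $\ell=u_z$. At this input every $Z_{a'}$ is inhibited, so only those fixed to be on can fire. These also fire in $T_a$ at the input considered earlier, where $A_0=0$. By monotonicity, $A_0=0$ in $T_\bot$ at the new input, and so $E=0$ there. This contradiction proves the claim.

Run a correct deterministic blind procedure on $T_\bot$. For every $a\in R$, one of its tests must separate $T_a$ from $T_\bot$, as it would otherwise give both the same verdict. By the claim, its tests yield a cover of $R$ by subcubes contained in $R$, with at most one subcube per test. So it performs at least $\kappa(R)$ tests.

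**Part 3.** Put $c_k=\binom nk$ and $M=c_{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. For $n\ge2$, the set $\{x:|x|\ge\lfloor n/2\rfloor\}$ is a reduction set, by the construction above. A subcube contained in it has at most one of its $M$ minimal elements. This proves the lower bound.

For the upper bound, let $R$ be any reduction set, and view vectors as subsets of $\{1,\dots,n\}$. Call $(x,i)$ an *exit* if $x\in R$ and $x\cup\{i\}\notin R$. By closure under union, a set of size $k+1$ outside $R$ has at most one subset of size $k$ in $R$. So there are at most $c_{k+1}$ exits with $|x|=k$.

For $x\in R$, let $x^+=\{i:x\cup\{i\}\in R\}$. The subcube $\{y:x\subseteq y\subseteq x^+\}$ lies in $R$, again by closure under union.

By a theorem of de Bruijn et al. (1951), the subsets of $\{1,\dots,n\}$ can be partitioned into $M$ chains, each consisting of one set of every size $j,j+1,\dots,n-j$ for some $j$. Apply a uniformly random permutation of the coordinates to such a partition. Let $top(x)$ be the largest set in the chain of $x$, and call an exit $(x,i)$ *active* if $i\in top(x)$.

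Cover the members of $R$ in each chain separately, by repeatedly taking the lowest uncovered member $x$ and using the subcube between $x$ and $x^+$. Unless this is the last subcube used for the chain, we have $top(x)\not\subseteq x^+$, and so $x$ has an active exit. Therefore $\kappa(R)$ is at most $M$ plus the number of active exits.

Let $h_k$ be the average of $|top(x)|-k$ over all sets $x$ of size $k$. A given exit with $|x|=k$ is active with probability $h_k/(n-k)$. Exactly $\min(c_k,c_l)$ chains meet both of the sizes $k$ and $l$, so $c_kh_k=\sum_{l>k}\min(c_k,c_l)$. The expected number of active exits is thus at most
$$\sum_{k<n}\frac{c_{k+1}h_k}{n-k}=\sum_{k<n}\frac{c_kh_k}{k+1}\le\Big(\sum_k\frac{\sqrt{c_k}}{k+1}\Big)\Big(\sum_l\sqrt{c_l}\Big).$$

Put $\omega_l=1+(l-n/2)^2/n$. Then $\sum_l c_l\omega_l=\frac54\,2^n$ and $\sum_l1/\omega_l=O(\sqrt n)$. By Cauchy–Schwarz, the second factor is $O(2^{n/2}n^{1/4})$. In the first factor, the terms with $k\ge n/4$ therefore contribute $O(2^{n/2}n^{-3/4})$. So do the other terms, since $c_k\le2^ne^{-n/8}$ for $k<n/4$ by Hoeffding's inequality. The product is $O(2^n/\sqrt n)$, as required. ∎

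### Proof of Theorem 2

**The diagrams.** Let $m$ be a multiple of $12$, and assume for now that $n=tm$. Divide the indices $1,\dots,n$ into $t$ blocks of size $m$. Take $k=m/2$ for the first family and $k=2m/3$ for the second. In both cases $k$ is even.

For each subset $J$ of a block with $|J|=m-k+1$, add an alarm
$$G_J\Leftarrow(S\mid X_j\text{ for }j\in J).$$
Then $R$ consists of the vectors that have weight at least $k$ in every block. All $X_i$ are optional.

For each subset $J$ of a block with $|J|=k+1$, add
$$F_J\Leftarrow(S\mid C,\ L_j^0\text{ for }j\in J).$$
For $1\le j\le t$, add a neuron $O_j$ that is stimulated by the $F_J$ of block $j$, and also by $O_{j-1}$ if $j>1$. With $S$ on and $do(\lnot C)$, the neuron $O_t$ fires iff some block has weight greater than $k$.

Finally, add a neuron $A_0$, described below, and
$$\begin{aligned}
B_i&\Leftarrow(S\mid C,A_{i-1}) &&(1\le i\le n+1),\\
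Y_i^0&\Leftarrow(L_i^0\mid B_i),\quad Y_i^1\Leftarrow(L_i^1\mid A_{i-1}),\quad A_i\Leftarrow(Y_i^0,Y_i^1) &&(1\le i\le n),\\
E&\Leftarrow(C,O_t,B_{n+1}).
\end{aligned}$$
With $S$ on and $do(\lnot C)$, we get $A_i=A_{i-1}\oplus x_i$ and $E=O_t\lor\lnot A_n$.

The neuron $A_0$ is stimulated by $S$ and inhibited by $C$. The variants differ only in its other inhibitors:

- In $T_\bot$, these are all $2n$ neurons $L_i^c$.
- In $T_w$, where $w\in\{0,1,*\}^n$, these are the neurons $L_i^{1-w_i}$ with $w_i\ne*$.

Call $w$ *admissible* if it has exactly $m-k$ zeros in each block. For the first family, we also require that $w$ contains no $*$. Each family consists of $T_\bot$ and the admissible $T_w$. For fixed $m$, these theories have size $O(n)$.

**The verdicts.** Let $x\in R$, and apply $do(\lnot C)$ in $T_\bot$. If some block has weight greater than $k$, then $O_t$ fires. Otherwise $|x|=tk$ is even, and $A_n=A_0=0$. In both cases $E$ fires, so $C$ is not a Hall cause.

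For admissible $w$, let $x$ be obtained by replacing each $*$ with $1$. Every block has weight $k$, so $x\in R$. Under $do(\lnot C)$ in $T_w$, we have $O_t=0$ and $A_n=A_0=1$. So $E$ is off, and $C$ is a Hall cause.

**The effect of an arbitrary test.** Fix a test. If it fixes $A_0$ or deletes the law of $A_0$, it separates no two members of the family. Inputs with $S=0$ produce no difference either. So assume that $A_0$ keeps its law and is not fixed, and that $S=1$ has positive probability. From now on we condition on $S=1$. Let $e_\bot(\ell)$ and $e_w(\ell)$ be the values of $E$ in the tested versions of $T_\bot$ and $T_w$.

The *slope* of a map $g:\{0,1\}\to\{0,1\}$ is $g(1)-g(0)$. Slopes multiply under composition. Given $\ell_i$, the value of $A_i$ is a function of $A_{i-1}$. Let $\delta_i(\ell_i)$ be its slope. By (F2), $Y_i^0$ is non-decreasing in $A_{i-1}$, and $Y_i^1$ is non-increasing in $A_{i-1}$. Moreover, $Y_i^c$ is constant when $\ell_i^c=0$. Hence
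$$\delta_i(0,0)=0,\qquad\delta_i(u_0)\in\{0,1\},\qquad\delta_i(u_1)\in\{0,-1\}.\tag{1}$$

When all $F_J$ that are not fixed are off, $O_t$ has a value that depends only on the test. In that case $E$ is a non-increasing function of $A_n$, with a slope $\varphi\in\{0,-1\}$ that depends only on the test.

Define $\chi_0(\ell_i)=1-\ell_i^1$, $\chi_1(\ell_i)=1-\ell_i^0$ and $\chi_*(\ell_i)=1$. We claim that for every admissible $w$,
$$e_w(\ell)-e_\bot(\ell)=\varphi\prod_{i=1}^n\chi_{w_i}(\ell_i)\,\delta_i(\ell_i).\tag{2}$$

In $T_\bot$, the neuron $A_0$ fires only if all $\ell_i$ equal $(0,0)$, and by (1) it then has no effect on $A_n$. So $A_n$ always has the value it would have with $A_0$ off. In $T_w$, we have $A_0=\prod_i\chi_{w_i}(\ell_i)$. The difference between the two values of $A_n$ is therefore $\prod_i\chi_{w_i}(\ell_i)\delta_i(\ell_i)$.

If this product is zero, the two values of $E$ agree. If it is not, then (1) gives $\ell_i=u_0$ at every position with $w_i=0$. Each subset of a block of size $k+1$ contains such a position. So all $F_J$ that are not fixed are off, and the difference in $E$ is $\varphi$ times the difference in $A_n$. This proves (2).

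**A graded test separates at most $2^n$ admissible $T_w$ from $T_\bot$.** For $c\in\{0,1,*\}$, let $\gamma_i(c)$ be the expectation of $\chi_c(\ell_i)\delta_i(\ell_i)$. By (2) and independence, the test separates $T_w$ from $T_\bot$ only if $\prod_i\gamma_i(w_i)\ne0$. It suffices to show that for each $i$, one of the three numbers $\gamma_i(c)$ is zero. By (1),
$$\gamma_i(0)=\Pr[\ell_i=u_0]\,\delta_i(u_0),\qquad\gamma_i(1)=\Pr[\ell_i=u_1]\,\delta_i(u_1).$$
Suppose that neither is zero. By (F1), $\ell_i$ then takes each of the values $u_0$ and $u_1$ with probability $1/2$. By (1), the corresponding slopes are $1$ and $-1$. Hence $\gamma_i(*)=0$.

**In the first family, a yes/no test separates at most one $T_w$ from $T_\bot$.** Here $w$ contains no $*$. The right-hand side of (2) can be non-zero only if $\ell=u_w$, $\varphi=-1$, and $\delta_i(u_{w_i})\ne0$ for all $i$. It then equals $-(-1)^{tk}=-1$. So if the test separates $T_w$ from $T_\bot$, these three conditions hold at some possible input, and $e_\bot=1$ at every possible input.

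Suppose that this happens for two distinct words $w$ and $w'$. As they have equal weight, there is an $i$ with $w_i=1$ and $w'_i=0$. Let $z$ be $w$ with position $i$ changed to $0$. By independence, $\ell=u_z$ is possible.

At this input, no step from $A_0$ to $A_n$ is constant. By (1), step $j$ is the identity if $z_j=0$ and negation if $z_j=1$. In $T_\bot$ we have $A_0=0$, and $|z|=tk-1$ is odd, so $A_n=1$. Every zero of $w$ is a zero of $z$, so all $F_J$ that are not fixed are off. Since $\varphi=-1$, we get $e_\bot(u_z)=0$, a contradiction.

**Counting.** The largest term in a binomial expansion is at least the average term. The numbers of admissible words in the two families therefore satisfy
$$\binom m{m/2}^t\ge\frac{2^n}{(m+1)^t},\qquad\left(\binom m{m/3}2^{2m/3}\right)^t\ge\frac{3^n}{(m+1)^t}.$$
So each test separates from $T_\bot$ at most a fraction $\rho=(m+1)^t\beta^{-n}$ of the admissible $T_w$. Here $\beta=2$ for yes/no tests on the first family, and $\beta=3/2$ for graded tests on the second.

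Consider a blind procedure that performs at most $q$ tests. For each outcome of its random choices, its run on $T_\bot$ coincides with its run on all but a fraction $q\rho$ of the $T_w$. It answers yes on $T_\bot$ with probability at most $1/3$. On a uniformly random $T_w$, it therefore answers yes with probability at most $1/3+q\rho$. Correctness requires this to be at least $2/3$, so
$$q\ge\frac13\left(\frac{\beta}{(m+1)^{1/m}}\right)^n.$$

Choose $m$ so large that $\beta/(m+1)^{1/m}>\beta-\varepsilon/2$ for both values of $\beta$. If $m$ does not divide $n$, use $\lfloor n/m\rfloor$ blocks, and add fewer than $m$ isolated exogenous neurons that fire in $b$. This costs only a constant factor. For all sufficiently large $n$, we obtain $q\ge(\beta-\varepsilon)^n$. ∎

### Proof of Theorem 3

We use the tests $\tau_w$ from the proof of Theorem 1. For $f:\{0,1\}^n\to\mathbb R$, let $\mu_w(f)$ be the expectation of $f$ when $x_i=w_i$ at the positions with $w_i\neq*$, and the other $x_i$ are independent with their original probabilities $p_i$. The graded outcome of $\tau_w$ is $\mu_w(1_W)$.

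We claim that if $f\not\equiv0$, then $\mu_w(f)\ne0$ for at least $2^n$ of the $3^n$ words $w$. The argument is the standard one for the minimum distance of a product code. The case $n=0$ is trivial. For $n>0$, let $f_0$ and $f_1$ be the restrictions of $f$ to $x_n=0$ and $x_n=1$, and let $f_*=(1-p_n)f_0+p_nf_1$. Since $0<p_n<1$, if two of these three functions vanished identically, then so would $f$. So at least two of them are non-zero, and by induction each contributes at least $2^{n-1}$ words.

At most $2^{N^2}$ variants are compatible with what the procedure sees. Suppose that two of them have sets $W\ne W'$. By the claim, applied to $1_W-1_{W'}$, a uniformly random $\tau_w$ separates them with probability at least $(2/3)^n$.

Choose $q=\lceil2N^2(3/2)^n\rceil$ words independently. The probability that some such pair is separated by none of the tests is at most
$$4^{N^2}\big(1-(2/3)^n\big)^q\le4^{N^2}e^{-2N^2}<1.$$
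Hence some list of $q$ tests separates all these pairs, and it can be chosen using only what the procedure sees. The outcomes of these tests determine $W$. The procedure already knows $R$, and checks whether $R\cap W\neq\emptyset$. ∎

### Proof of Theorem 4

We reduce satisfiability to contexts in which every test is easy to evaluate. Encoding groups of variables by blocks is a standard device in reductions of this kind (see Lokshtanov et al. 2011).

Let $\Phi$ be an $r$-CNF formula with $v$ variables and no empty clause. Fix an even $m\ge2$, and put $k=m/2$ and $g=\lfloor\log_2\binom mk\rfloor$. Divide the variables into $t=\lceil v/g\rceil$ groups of size at most $g$. Give each group a block of $m$ neurons $X_i$. Fix a surjection from the patterns of weight $k$ on each block to the assignments of its group.

Take the common frame, together with the neurons $G_J$, $F_J$ and $O_j$ from the proof of Theorem 2, and put $E\Leftarrow(C,O_t)$. Each clause involves at most $r$ groups. For every choice of weight-$k$ patterns on their blocks that falsifies the clause, add an alarm. It is stimulated by $S$, and inhibited by the $X_i$ at the zero positions of those patterns. For fixed $m$ and $r$, the construction takes polynomial time.

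In a reduction, every block has weight at least $k$. With $S$ on and $do(\lnot C)$, the neuron $E$ is off iff every block has weight at most $k$. When every block has weight exactly $k$, a clause alarm fires iff the input shows its patterns. Hence $C$ is a Hall cause of $E$ iff $\Phi$ is satisfiable.

Any graded test on this context can be evaluated exactly in polynomial time. Condition on the value of $S$. The values of the $F_J$ in block $j$ then depend only on the $m$ exogenous neurons of that block, which are independent of $O_{j-1}$. So we can compute the distribution of $O_j$ from that of $O_{j-1}$ by summing over at most $2^{m+1}$ cases. The distribution of $O_t$ gives that of $E$.

An algorithm with free tests can therefore be simulated on these contexts with polynomial overhead. If it runs in polynomial time, taking $r=3$ gives $\mathrm P=\mathrm{NP}$.

Now suppose that it runs in time $2^{(1-\varepsilon)s}|T|^{O(1)}$, where we may assume $\varepsilon<1$. We have $s=tm+1\le vm/g+m+1$. Since $g\ge m-\log_2(m+1)-1$, we can choose $m$, independently of $r$, such that $(1-\varepsilon)m/g\le1-\varepsilon/2$. For every $r$, we can then decide satisfiability of $r$-CNF formulas in time $2^{(1-\varepsilon/2)v}$ times a polynomial. This contradicts SETH. ∎
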